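# Convex underestimators of polynomials: convergence by repeated squaring

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lasserre and Phan Thanh proved that a hierarchy of semidefinite programs approximates, as closely as desired, the least $L_1$-error of a convex underestimator of degree at most $d$ of a polynomial on the box $[0,1]^n$. Their proof invokes Putinar's Positivstellensatz and its matrix version. We give a short proof of their whole theorem that invokes neither. Both certificates come from one observation. If a symmetric polynomial matrix $A$ has norm less than $1$ on the box, then for large $N$ a certificate for $I-A^N$ can be read off the Chebyshev expansion of $A^N$. Taking $N=2^r$, a one-line identity then halves the exponent until $I-A$ is reached.**

## I. Introduction

Suppose that a polynomial $f$ is to be minimized by branch and bound. At each node one needs a lower bound for $f$ on a box, which after scaling is $\mathbf B=[0,1]^n$. A standard way to get one is to minimize a convex function lying below $f$ on $\mathbf B$. For instance, the $\alpha$BB method [2] uses $f-\sum_j\alpha_jx_j(1-x_j)$ with sufficiently large $\alpha_j\ge0$.

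Lasserre and Phan Thanh [1] proposed to use the convex underestimator $h$ of degree at most $d$ that is closest to $f$ in the $L_1$-norm. They replace the conditions $h\le f$ and $\nabla^2h\succeq0$ by sum-of-squares certificates of degree at most $2k$, which gives a semidefinite program for each $k$. Their main result [1, Theorem 1] is that nothing is lost as $k\to\infty$.

The difficulty is to show that the certificates exist. In [1] this is settled by citing Putinar's Positivstellensatz [3] and its matrix version, due to Scherer and Hol [4]. The known proofs of these results use tools such as operator theory, maximal quadratic modules, Pólya's theorem or approximation kernels; see Section IV.

**Contribution.** We prove [1, Theorem 1] from scratch, for every $f$, $n$ and $d$, and for the same semidefinite programs. One construction gives both the scalar and the matrix certificate. It has two steps:

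- If $A$ is symmetric with norm less than $1$ on $\mathbf B$, then the Chebyshev coefficients of $A^N$ are exponentially small in $N$, and there are only polynomially many of them. This yields a certificate for $I-A^N$ when $N$ is large.
- The identity $I-A=\frac12(I-A)^2+\frac12(I-A^2)$ turns a certificate for $I-A^2$ into one for $I-A$. For $N=2^r$ we apply it $r$ times.

The ingredients are not new. Certifying a scalar polynomial through its Chebyshev coefficients is taken from Gribling, de Klerk and Vera [10], the closest earlier work. The identity is classical. Passing to a high power to defeat a polynomial loss is the device of Newman's proof of Wiener's $1/f$ theorem [15]. Our contribution is to combine them, which to our knowledge has not been done, and which removes the need to construct any sum-of-squares approximation.

## II. Notation and definitions

Let $\mathbf x=(x_1,\dots,x_n)$ and $\mathbf y=(y_1,\dots,y_n)$. We write $\mathbb R[\mathbf x]_d$ for the polynomials of degree at most $d$. We write $\Sigma[\mathbf x]_k$ and $\Sigma[\mathbf x,\mathbf y]_k$ for the sums of squares of degree at most $2k$ (only $0$ if $k<0$). Put
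$$g_0:=1,\qquad g_j:=x_j(1-x_j)\quad(1\le j\le n),\qquad g_{n+1}:=1-\|\mathbf y\|^2 .$$
Let $\lambda$ be Lebesgue measure on $\mathbf B$. Then $\|p\|_1:=\int_{\mathbf B}|p|\,d\lambda$ is a norm on $\mathbb R[\mathbf x]$. For a real matrix $C$, its transpose is $C'$ and its operator norm is $\|C\|$. For a polynomial matrix $A$, put $\|A\|_{\mathbf B}:=\max_{\mathbf x\in\mathbf B}\|A(\mathbf x)\|$.

Let $Q^m$ be the convex cone of finite sums of matrices
$$g_j\,L'L,\qquad 0\le j\le n,\quad L\in\mathbb R[\mathbf x]^{m\times m}.$$
We call such a sum a *certificate*. The cone $Q^1$ is the quadratic module $Q_{\mathbf B}$ of [1]. If $q\in Q^1$, then $qL'L\in Q^m$ for every $L$. In particular, $qC\in Q^m$ for every constant matrix $C\succeq0$.

For symmetric $A\in\mathbb R[\mathbf x]^{m\times m}$, the identity $I\pm A=\frac12(I\pm A)^2+\frac12(I-A^2)$ gives the rule
$$I-A^2\in Q^m\quad\Longrightarrow\quad I\pm A\in Q^m. \tag{1}$$

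The Chebyshev polynomials are defined by $T_a(\cos\phi)=\cos a\phi$ and $U_{a-1}(\cos\phi)\sin\phi=\sin a\phi$, for $a\in\mathbb N$. The products
$$t_\alpha(\mathbf x):=\prod_{j=1}^nT_{\alpha_j}(2x_j-1),\qquad\alpha\in\mathbb N^n,\quad|\alpha|:=\textstyle\sum_j\alpha_j\le\ell,$$
form a basis of $\mathbb R[\mathbf x]_\ell$ with at most $(\ell+1)^n$ elements. The substitution $x_j=(1+\cos\phi_j)/2$ turns $t_\alpha$ into $\prod_j\cos\alpha_j\phi_j$. So, by orthogonality of the cosines, the coefficients of a polynomial matrix $R=\sum_\alpha t_\alpha C_\alpha$ satisfy
$$C_\alpha=\frac{2^{\nu(\alpha)}}{\pi^n}\int_{[0,\pi]^n}t_\alpha R\;d\phi,\qquad\text{hence}\qquad\|C_\alpha\|\le2^n\|R\|_{\mathbf B}, \tag{2}$$
where $\nu(\alpha)$ is the number of nonzero entries of $\alpha$.

## III. Main result

Fix $f\in\mathbb R[\mathbf x]$ and $d\in\mathbb N$. The best convex underestimators of degree at most $d$ are the optimal solutions of
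$$\rho_d:=\inf_{h\in\mathcal F}\int_{\mathbf B}(f-h)\,d\lambda,\qquad\mathcal F:=\{h\in\mathbb R[\mathbf x]_d:\ h\le f\text{ and }\nabla^2h\succeq0\text{ on }\mathbf B\}. \tag{3}$$
The set $\mathcal F$ is closed and contains the constant $\min_{\mathbf B}f$. On $\mathcal F$ the objective equals $\|f-h\|_1$, whose sublevel sets are bounded, so the infimum is attained.

Two lemmas supply the certificates. The first is [10, Lemma 8], and we include its proof.

*Lemma 1: For every $\alpha\in\mathbb N^n$, $\;1\pm t_\alpha\in Q^1$.*

*Proof:* The identity $1-\cos^2a\phi=\sin^2a\phi$ reads
$$1-T_a(2x_j-1)^2=4g_j\,U_{a-1}(2x_j-1)^2\in Q^1 .$$
The set of polynomials $u$ with $1-u^2\in Q^1$ is closed under products, because
$$1-(uv)^2=(1-u^2)+u^2(1-v^2). \tag{4}$$
Hence $1-t_\alpha^2\in Q^1$, and (1) applies. ∎

The second is the case of the box in the theorems of [3] and [4]. Its proof is the point of this note.

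*Lemma 2: If $F\in\mathbb R[\mathbf x]^{m\times m}$ is symmetric and $F(\mathbf x)\succ0$ for all $\mathbf x\in\mathbf B$, then $F\in Q^m$.*

*Proof:* Since $\mathbf B$ is compact, we may scale $F$ so that $\delta I\preceq F\preceq I$ on $\mathbf B$ for some $\delta\in(0,1]$. Put $A:=I-F$, so that $\|A\|_{\mathbf B}\le1-\delta$. Let $D$ bound the degrees of the entries of $A$, and choose $N=2^r$ so large that
$$2^n(ND+1)^n(1-\delta)^N\le1. \tag{5}$$

Expand $A^N=\sum_{|\alpha|\le ND}t_\alpha C_\alpha$. The $C_\alpha$ are symmetric, and by (2) and (5) their norms $c_\alpha:=\|C_\alpha\|$ satisfy $\sum_\alpha c_\alpha\le1$. Now
$$I-A^N=\Big(1-\sum_\alpha c_\alpha\Big)I+\sum_\alpha\Big[\frac{1-t_\alpha}2\,(c_\alpha I+C_\alpha)+\frac{1+t_\alpha}2\,(c_\alpha I-C_\alpha)\Big], \tag{6}$$
since each bracket equals $c_\alpha I-t_\alpha C_\alpha$. As $c_\alpha I\pm C_\alpha\succeq0$, Lemma 1 shows that $I-A^N\in Q^m$.

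By (1), $Q^m$ then contains $I-A^{N/2}$, $I-A^{N/4}$, and so on down to $I-A=F$. ∎

For $k\ge k_0:=\max\{\lceil d/2\rceil,\lceil(\deg f)/2\rceil\}$, the semidefinite program of [1] is
$$\left\{\begin{aligned}
\rho_{dk}:=\sup_{h\in\mathbb R[\mathbf x]_d}\ &\int_{\mathbf B}h\,d\lambda\\
\text{s.t.}\quad&f-h=\sum_{j=0}^n\sigma_jg_j,\qquad\mathbf y'\nabla^2h\,\mathbf y=\sum_{j=0}^{n+1}\theta_jg_j,\\
&\sigma_0\in\Sigma[\mathbf x]_k,\quad\sigma_j\in\Sigma[\mathbf x]_{k-1}\quad(j\ge1),\\
&\theta_0\in\Sigma[\mathbf x,\mathbf y]_k,\quad\theta_j\in\Sigma[\mathbf x,\mathbf y]_{k-1}\quad(j\ge1).
\end{aligned}\right. \tag{7}$$

*Theorem 1 (Lasserre and Phan Thanh [1]): Let $f\in\mathbb R[\mathbf x]$ and $d\in\mathbb N$. Then $\int_{\mathbf B}f\,d\lambda-\rho_{dk}\downarrow\rho_d$ as $k\to\infty$. For any choice of optimal solutions $f_{dk}$ of (7), one has $\|f-f_{dk}\|_1\downarrow\rho_d$, and the sequence $(f_{dk})$ has accumulation points in $\mathbb R[\mathbf x]_d$. Each of them is an optimal solution of (3) and is the pointwise limit of a subsequence.*

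*Proof:* Let $\mathcal F_k$ be the set of polynomials $h$ that are feasible in (7), and put
$$e_k:=\int_{\mathbf B}f\,d\lambda-\rho_{dk}=\inf_{h\in\mathcal F_k}\int_{\mathbf B}(f-h)\,d\lambda .$$
Every $g_j$ is nonnegative when $\mathbf x\in\mathbf B$ and $\|\mathbf y\|\le1$, so $\mathcal F_k\subset\mathcal F_{k+1}\subset\mathcal F$. Hence $(e_k)$ is nonincreasing and $e_k\ge\rho_d$.

Let $h\in\mathcal F$ and $\epsilon>0$, and define $h_\epsilon\in\mathbb R[\mathbf x]_d$ by
$$h_\epsilon:=\begin{cases}h-\epsilon(1+g_1+\dots+g_n)&\text{if }d\ge2,\\ h-\epsilon&\text{if }d\le1.\end{cases}$$
On $\mathbf B$ we have $f-h_\epsilon\ge\epsilon$. Moreover $\nabla^2h_\epsilon\succeq2\epsilon I$ on $\mathbf B$ in the first case, and $\nabla^2h_\epsilon=0$ in the second. By Lemma 2, in both cases $f-h_\epsilon\in Q^1$ and $\nabla^2h_\epsilon\in Q^n$.

Since $\mathbf y'(g_jL'L)\mathbf y=g_j\|L\mathbf y\|^2$, these two certificates give the two identities in (7), with $\theta_{n+1}=0$. Thus, for all large $k$, we have $h_\epsilon\in\mathcal F_k$ and
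$$e_k\le\int_{\mathbf B}(f-h)\,d\lambda+(n+1)\epsilon. \tag{8}$$
As $h$ and $\epsilon$ are arbitrary, $e_k\downarrow\rho_d$.

If $f_{dk}$ is optimal in (7), then $f_{dk}\in\mathcal F$ and $\|f-f_{dk}\|_1=e_k\downarrow\rho_d$. So $(f_{dk})$ is bounded in the finite-dimensional space $\mathbb R[\mathbf x]_d$, and has accumulation points. If $\varphi^*$ is one of them, a subsequence converges to it coefficientwise, hence pointwise and in $L_1$. Therefore $\|f-\varphi^*\|_1=\rho_d$, and $\varphi^*\in\mathcal F$ because $\mathcal F$ is closed. ∎

*Remark.* The statement in [1] takes the existence of the $f_{dk}$ for granted. It is not needed above, but it holds for every $k\ge k_0$.

For feasibility, $1-x_j^2=(1-x_j)^2+2g_j$ and (4) give a certificate for $1-u^2$ with terms of degree at most $2k$, whenever $u$ is a monomial of degree at most $k$. Each monomial of $f=\sum_\alpha f_\alpha\mathbf x^\alpha$ is a product $uv$ of two such monomials, and
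$$2(1\pm uv)=(u\pm v)^2+(1-u^2)+(1-v^2).$$
So the constant $-\sum_\alpha|f_\alpha|$ lies in $\mathcal F_k$.

For attainment, note that $h$ is bounded along a maximizing sequence, since $\|f-h\|_1$ is. Write each multiplier in (7) as $\mathbf v'G\mathbf v$, where $G\succeq0$ and $\mathbf v$ lists the allowed monomials. Integrate the two identities over $\mathbf B$ and $\mathbf B\times\{\|\mathbf y\|\le1\}$, respectively. The matrices $\int g_j\mathbf v\mathbf v'$ are positive definite, so the matrices $G$ are bounded too. Any accumulation point is an optimal solution.

## IV. Comparing with earlier proofs

### A. *The original proof*

The perturbation and compactness steps in the proof of Theorem 1 follow [1], except that we perturb by an $\alpha$BB term and treat $d\le1$ separately. The real difference is that the two Positivstellensätze cited there are replaced by the proofs of Lemmas 1 and 2.

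Some such argument is unavoidable. Take $d=0$ and $f>0$ on $\mathbf B$. Theorem 1 then says that $\rho_{0k}\to\min_{\mathbf B}f>0$. So $f-c\in Q^1$ for some $c>0$, and hence $f\in Q^1$. Thus Theorem 1 contains Putinar's theorem for the box, and a proof that cites Putinar's theorem has to be judged together with a proof of it.

### B. *Other routes to the certificates*

Putinar's proof [3] separates a polynomial from the quadratic module by a linear functional, and represents the functional by a measure through the spectral theorem. The algebraic proof in Marshall [5, Theorem 5.4.4] goes through maximal quadratic modules. The constructive proofs of Schweighofer [6] and Averkov [7] first modify the polynomial so that it is positive on a larger set, then use Pólya's theorem, and then return from products of constraints to the quadratic module. The matrix case is a further theorem [4], reproved with pure states by Klep and Schweighofer [8]. Recently, Zhao and Gan [12] obtained sharp degree bounds by turning Krivine–Stengle certificates into analytic ones and truncating them. Like us, they absorb an exponentially small remainder coefficient by coefficient. All these works treat general Archimedean modules, whereas we treat only the box, which is all that Theorem 1 needs.

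For scalar polynomials on the box, Baldi and Slot [9] start from an effective Schmüdgen theorem on a larger box. Gribling, de Klerk and Vera [10] avoid Schmüdgen's theorem. Besides Lemma 1, their paper contains the scalar form of (6) (their Corollary 9) and a univariate bound of the same kind as (2) (their Lemma 4). They apply these to the difference between the given polynomial and a sum of squares close to it. Most of their work goes into constructing that sum of squares, by truncating a Gaussian kernel and approximating it by a squared polynomial. Sharper kernels appear in [11].

Lemma 2 needs no kernel, no larger box and no products of constraints, and it reads the same for every matrix size. Rule (1), which replaces all of this, is familiar from the $C^*$-seminorm of an Archimedean quadratic module; see Cimprič [14]. In that language, Lemma 2 is a spectral radius argument written out as an identity.

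### C. *Size of the certificates*

The proof also gives a rate of convergence, which [1] does not.

*Corollary 1: For fixed $f$, $n$ and $d$, $\;\int_{\mathbf B}f\,d\lambda-\rho_{dk}-\rho_d=O((\log k)/k)$.*

*Proof:* The terms of the certificate in Lemma 1 have degree at most $2|\alpha|$, so those in Lemma 2 have degree at most $2ND$. Let $h$ be optimal in (3), and put $D:=\max\{1,d,\deg f\}$. Let $K$ bound $\|f-h_\epsilon\|_{\mathbf B}$ and $\|\nabla^2h_\epsilon\|_{\mathbf B}$ for all $\epsilon\in(0,1]$. For such $\epsilon$, we get $h_\epsilon\in\mathcal F_k$ whenever some power of two $N$ satisfies both $ND+1\le k$ and (5) with $\delta=\epsilon/K$.

For large $k$, take the largest power of two $N$ with $ND+1\le k$, so that $2ND\ge k$. Take $\epsilon:=2nDK\log(2k)/k\le1$. The left side of (5) is then at most $(2k)^ne^{-N\epsilon/K}\le1$. So (8) gives $e_k-\rho_d\le(n+1)\epsilon$. ∎

We do not claim that this rate is sharp. For $d=0$ better rates are proved in [9] and [11], and the optimal worst-case rate $k^{-4}$ is announced, with a formal verification, in [13].

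## V. Conclusion

The convergence theorem of Lasserre and Phan Thanh can be proved without citing any Positivstellensatz. On the box, the certificates for underestimation and for convexity both follow from the orthogonality of the cosines, a few explicit identities, and the fact that exponential decay beats polynomial growth. The certificates are explicit, and counting their degrees gives the rate $O((\log k)/k)$ for fixed $f$, $n$ and $d$.
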